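# Necessary Conditions for Contractivity and Universal Dynamics in Periodically Driven Hopfield-Hebbian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sigmoidal Hopfield networks with Hebbian and anti-Hebbian synapses are known to contract for every bounded stimulus when plasticity is weak. We prove a converse that holds for every topology and every sign pattern. Let $c_n$ and $c_s$ be the neural and synaptic decay rates. Suppose that the plasticity coefficients of one sign onto some neuron sum to a large enough constant times $k c_s(c_n+kc_s)$, after discounting $O(k)$ synapses of maximal strength. Then some periodic stimulus produces a periodic solution with $k$ unstable directions. Consequently, if $c_s\le c_n$ and no few synapses dominate, the weak-plasticity test is necessary for contractivity up to an absolute constant, whatever the metric. If the synapses are anti-Hebbian, $k\ge2$, and the neuron has no Hebbian self-connection, the same condition yields universal dynamics. Arbitrarily small changes of one fixed stimulus make the rescaled period map approximate any orientation-preserving embedding of the $k$-dimensional ball. For a single neuron with many equal synapses and $c_s\le c_n$, the threshold has the optimal order for every $k$. Our stimuli act on all neurons and may be large and fast.

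## I. Introduction

A circuit that learns must respond reliably while its synapses change. Contraction is a natural formalization of this requirement, since a contracting system forgets its initial state and entrains to periodic inputs [2], [3]. For the Hopfield network with Hebbian and anti-Hebbian synapses, Centorrino, Bullo and Russo [1] proved contractivity for every bounded neural stimulus. Without synaptic stimuli, their test is

$$3\,d_{\max}h_{\max}\phi_{\max}^2<c_nc_s. \tag{1}$$

Here $d_{\max}$ is the largest in-degree, $h_{\max}$ the largest plasticity coefficient in absolute value, and $\phi_{\max}$ the largest firing rate. The test is restrictive: it keeps the total learned weight onto each neuron below one third of the leak. It also ignores signs and wiring.

There are good reasons to expect much weaker conditions. With fixed weights, feedforward networks contract at any strength, and so do networks with symmetric negative semidefinite weights [4]. Moreover, anti-Hebbian plasticity is a negative feedback, and it has been proposed as a way of making circuits contracting [5], [6].

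We show that this expectation fails for saturating neurons. If synapses decay no faster than neurons and no few of them dominate, then signs, wiring and the choice of metric can improve the row-sum form of (1) by a bounded factor at most. Beyond that factor, anti-Hebbian synapses support arbitrarily complicated dynamics.

The mechanism is a mismatch between reading and writing. The membrane potential responds to the recent average of the presynaptic activity. A perturbation of that potential changes the synapses only while the neuron is unsaturated. A stimulus can therefore present one pattern while the neuron is silent and the opposite pattern while it is sensitive. This reverses the sign of the feedback.

### A. Related Literature

For fixed weights, sharp contraction certificates are available in non-Euclidean norms [7] and in Euclidean norms [4], [8]. For plastic weights, Dong and Hopfield [9] found an energy function for symmetric Hebbian rules. Kozachkov et al. [5] obtained contraction for linearly coupled neurons with anti-Hebbian rules. For nonlinear neurons, Kozachkov and Slotine [6] showed that such rules drive the weights to a region where the network with frozen weights contracts. They then appeal to time-scale separation for the coupled system. Section V shows that this last step does not extend to arbitrary stimuli. Convergence results for linear Hebbian/anti-Hebbian networks appear in [10], [11].

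The closest negative result is due to Gong, Chen and Ching [12]. They proved that two reciprocally connected anti-Hebbian neurons undergo a pitchfork bifurcation, while a single feedforward synapse leaves the equilibrium stable. Clark and Abbott [13] studied chaos in large random plastic networks by mean-field methods. These results concern particular recurrent architectures. We know of no earlier converse to (1) for arbitrary networks.

Periodic inputs can make a system chaotic even if it converges for all constant inputs [14]. In adaptive control, a mismatch between a regressor and its filtered version can destabilize slow adaptation [15], which is analogous to our mechanism.

Universal dynamics, and the idea of obtaining it from maps close to the identity, come from Bonatti and Díaz [16] and Turaev [17]. We also use chattering controls [18], the saturation method for quadratic drifts [19], [20], and the generation of polynomial vector fields by fields of degree at most two [21]. See [22] for recent controllability results on groups of diffeomorphisms. Our Proposition 4 combines these ideas. Our upper bounds use $k$-contraction [23], [24].

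### B. Contributions

We consider the Hopfield-Hebbian model of [1] with a fixed sigmoid and no synaptic stimulus.

(i) We give an explicit condition, on one row of the plasticity matrix, under which a periodic stimulus creates $k$ unstable directions (Theorem 9). For $k=1$ this yields a necessary condition for contractivity under all bounded stimuli. It matches the sufficient condition up to an absolute constant when $c_s\le c_n$ and no few synapses dominate (Theorem 10).

(ii) For anti-Hebbian synapses onto a neuron without a Hebbian self-connection, the same condition with $k\ge2$ gives universal dynamics in dimension $k$, on a small spatial scale (Theorem 11). The network is fixed, and only the stimulus is chosen. For $k=2$ we obtain any number of stable subharmonic responses. For $k=4$ we obtain a positive Lyapunov exponent on an open set of initial conditions.

(iii) We bound the number of unstable directions in feedforward networks (Theorem 13). For a single neuron with many equal synapses and $c_s\le c_n$, this shows that our condition has the right order in $k$, $c_n$ and $c_s$. For slow anti-Hebbian synapses the two bounds are asymptotically within a factor of four (Proposition 14).

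## II. Mathematical Background

We write $\circ$ for the entrywise product of matrices, $\|H\|_\infty=\max_i\sum_j|H_{ij}|$, and $e_1,\dots,e_k$ for the standard basis of $\mathbb R^k$. The time-$t$ flow of a vector field $V$, on its open domain, is $e^{tV}$. The Lie bracket is $[V_1,V_2]=DV_2\,V_1-DV_1\,V_2$.

### A. Period Maps

The *period map* of a $T$-periodic system is its solution map from time $0$ to time $T$. The *multipliers* of a periodic solution are the eigenvalues, counted with multiplicity, of the derivative of this map at the corresponding fixed point.

**Definition 1.** Let $P$ be a $C^2$ map of $\mathbb R^N$ with $P(0)=0$, and let $L=DP(0)$. We call $P$ *$k$-critical* if there is an $L$-invariant splitting $\mathbb R^N=E\oplus F$ such that $\dim E=k$, $L|_E=I$, and $L|_F$ has spectral radius below one. With $\Pi$ the projection onto $E$ along $F$, the *drift* of $P$ is the quadratic vector field
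$$Q(\zeta)=\tfrac12\,\Pi D^2P(0)[\zeta,\zeta],\qquad \zeta\in E .$$

We identify $E$ with $\mathbb R^k$, write $v=(\zeta,\eta)\in E\times F$, and let $B_E,B_F$ be the closed Euclidean unit balls. A map $\mathcal P$ *$\varepsilon$-realizes* $\Psi:B_E\to E$ *at scale* $\delta$ if $v\mapsto\delta^{-1}\mathcal P(\delta v)$ is within $\varepsilon$ of $(\zeta,\eta)\mapsto(\Psi(\zeta),0)$ in $C^1(B_E\times B_F)$. Thus $\mathcal P$ imitates $\Psi$ along $E$ and strongly contracts the other directions.

### B. Saturating Vector Fields

**Definition 2.** A homogeneous quadratic field $Q$ on $\mathbb R^k$ is *saturating* if:

(S1) the matrices $DQ(b)$, $b\in\mathbb R^k$, generate all $k\times k$ matrices as a Lie algebra;

(S2) every vector space of fields that contains $Q$ and is stable under brackets with linear fields contains all homogeneous quadratic fields.

This property does not depend on the basis. The next two results are proved in the Appendix.

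**Lemma 3.** *Saturating fields form an open set. For every homogeneous quadratic field $Q_0$ there are arbitrarily small $w_1,\dots,w_k\in\mathbb R^k$ such that $Q_0(\zeta)+\sum_l\zeta_l^2w_l$ is saturating.*

**Proposition 4.** *Let $k\ge2$, and let $P_\nu(v)$ be $C^2$ in $(v,\nu)\in\mathbb R^N\times\mathbb R^k$. Assume that $P_0$ is $k$-critical with saturating drift, and that $\Pi\,\partial_\nu P_\nu(0)|_{\nu=0}=I$. Let $\Psi:B_E\to E$ be a smooth orientation-preserving embedding, and let $\varepsilon>0$. Then, for all sufficiently small $\delta>0$, there are $\nu_1,\dots,\nu_\ell$ of norm below $\varepsilon$ such that the composition $P_{\nu_\ell}\cdots P_{\nu_1}$ $\varepsilon$-realizes $\Psi$ at scale $\delta$.*

## III. Modeling

### A. The Hopfield-Hebbian Model

Let $H\in\mathbb R^{n\times n}$ have $m\ge1$ nonzero entries, and let $c_n,c_s>0$. Without synaptic stimuli, the model of [1] is

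$$
\begin{aligned}
\dot x&=-c_nx+W\Phi(x)+u(t),\\
\dot W&=H\circ\Phi(x)\Phi(x)^{\mathsf T}-c_sW ,
\end{aligned}\tag{2}
$$

where $\Phi(x)_i=\phi(x_i)$ and $W_{ij}=0$ whenever $H_{ij}=0$. The state has dimension $N=n+m$. The synapse from $j$ to $i$ is Hebbian if $H_{ij}>0$ and anti-Hebbian if $H_{ij}<0$. A *stimulus* is a bounded continuous function $u$ with values in $\mathbb R^n$.

**Assumptions.** Throughout, $\phi$ is of class $C^2$ and satisfies:

(A1) $\phi(-\infty)=0$ and $\phi(+\infty)=\phi_{\max}<\infty$;

(A2) $\phi'\ge0$, $\max\phi'=1$, and $\phi'$ and $\phi''$ tend to zero at $\pm\infty$.

*Remark 1.* The unit slope is a normalization. Another maximal slope is absorbed by multiplying $x,W,u,H$ by it, so every logistic function is covered. Likewise, dividing $x,u$ and the rates by $\phi_{\max}$ replaces $H$ by $\phi_{\max}^2H$. In all proofs, and in Sections IV-A and IV-B, we therefore take $\phi_{\max}=1$ and write $a=c_n$, $c=c_s$.

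Let $h_{\max}=\max|H_{ij}|$ and $w_{\max}=h_{\max}\phi_{\max}^2/c_s$. As in [1], let $\mathcal X\times\mathcal W$ be the box
$$|x_i|\le\big(\sup_t\|u(t)\|_\infty+d_{\max}\phi_{\max}w_{\max}\big)/c_n,\qquad |W_{ij}|\le w_{\max}.$$
By variation of constants, this box is forward invariant and contains every periodic solution.

**Definition 5.** The model is *contracting for the stimulus $u$* if there are $C,\lambda>0$ such that any two solutions $v,\tilde v$ starting in $\mathcal X\times\mathcal W$ satisfy $\|v(t)-\tilde v(t)\|\le Ce^{-\lambda t}\|v(0)-\tilde v(0)\|$ for $t\ge0$.

This property follows from strong infinitesimal contractivity in any norm, or in any state- and time-dependent metric uniformly equivalent to a norm. The metric may depend on $u$.

### B. Strong Plasticity

For a neuron $i$, a sign $\sigma\in\{+1,-1\}$ and an integer $k\ge1$, define
$$S=S_{i,k}^{\sigma}:=\phi_{\max}^2\Big(\sum_{j\ne i}\max\{\sigma H_{ij},0\}-(2k-1)h_{\max}\Big).$$
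Our main hypothesis on the pair $(i,\sigma)$ is

$$S_{i,k}^\sigma\ \ge\ 160\,k\,c_s\,(c_n+20kc_s)+12k\,|H_{ii}|\,\phi_{\max}^2. \tag{C$_k$}$$

The other rows of $H$ enter only through $h_{\max}$. Note that $(\mathrm C_k)$ implies $(\mathrm C_{k'})$ for $k'\le k$.

## IV. Dynamical Properties of the Model

We first use the stimulus to isolate a system of dimension $k+2$ inside the network. We then solve its linearization for a suitable choice of controls. Instability and universality both follow from this solution. We end with upper bounds.

### A. A Low Dimensional Reformulation

Let $\bar x$ be any smooth $T$-periodic curve in $\mathbb R^n$, which we call a *reference*. Let $\bar W$ be the unique periodic solution of $\dot{\bar W}=H\circ\Phi(\bar x)\Phi(\bar x)^{\mathsf T}-c\bar W$. Then $(\bar x,\bar W)$ solves (2) for the periodic stimulus
$$u=\dot{\bar x}+a\bar x-\bar W\Phi(\bar x).$$
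Put $r=\Phi(\bar x)$ and $\Delta=\Phi(\bar x+\xi)-\Phi(\bar x)$. The deviation $v=(\xi,Z)=(x-\bar x,W-\bar W)$ obeys

$$
\begin{aligned}
\dot\xi&=-a\xi+\bar W\Delta+Z(r+\Delta),\\
\dot Z&=-cZ+H\circ\big((r+\Delta)(r+\Delta)^{\mathsf T}-rr^{\mathsf T}\big).
\end{aligned}\tag{3}
$$

Write this as $\dot v=f(\bar x,\bar W,v)$. By (A1) and (A2), $f(y,\bar W,v)$ and its first two derivatives in $v$ extend continuously to $y\in[-\infty,\infty]^n$. If $y_j=\pm\infty$, then $\Delta_j=0$.

A *schedule* is a piecewise continuous family, indexed by $t\in[0,T]$, of probability laws for $y$ on a fixed finite subset of $[-\infty,\infty]^n$. Let $\mathbb E$ denote the expectation at time $t$, and let $\hat W$ be the periodic solution of $\dot{\hat W}=H\circ\mathbb E[\Phi(y)\Phi(y)^{\mathsf T}]-c\hat W$. The *averaged system* is $\dot v=\mathbb E f(y,\hat W,v)$.

**Lemma 6 (Realization of schedules).** *Consider schedules on a common finite set that depend continuously, in $L^1$, on a parameter $\lambda$ in a compact subset of a Euclidean space. There are references $\bar x^{q,\lambda}$, $q\in\mathbb N$, with the following property. The first two derivatives at $0$ of the period map of (3) are continuous in $\lambda$, and as $q\to\infty$ they converge, uniformly in $\lambda$, to those of the averaged system.*

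*Proof.* Split $[0,T]$ into $q$ equal intervals. In each interval, visit the points of the finite set in a fixed order, spending at each point the integral of its probability over that interval. Replace $\pm\infty$ by $\pm q$, extend periodically, and convolve with a mollifier of width $q^{-2}$. The convolution changes the curve on a set of measure $O(1/q)$ per period. The result depends continuously on $\lambda$ in the uniform norm, which gives the continuity claim.

For uniform convergence it suffices to consider sequences $\lambda_q\to\lambda$. For each continuous $G$ on $[-\infty,\infty]^n$, the functions $G(\bar x^{q,\lambda_q})$ converge weak-$*$ in $L^\infty$ to $\mathbb E G(y)$. Hence the weights $\bar W$, which are uniformly Lipschitz, converge uniformly to $\hat W$. Since $f$ is affine in $\bar W$, the coefficients $D_vf$ and $D_v^2f$ at $v=0$ are bounded and converge weak-$*$.

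The fundamental matrices $U(t)$ of the linearized equations are uniformly Lipschitz, and every limit point solves the averaged integral equation. They therefore converge uniformly, as do their inverses. We can now pass to the limit in $DP(0)=U(T)$ and in

$$D^2P(0)[v,v]=\int_0^TU(T)U(t)^{-1}D_v^2f\,[U(t)v,U(t)v]\,dt. \tag{4}$$

This proves the lemma. ∎

Fix $i,\sigma,k$ with $S>0$. The schedules that we use rest on three choices.

*Groups.* Let $M$ be the smallest power of two exceeding $k$, so that $M\le2k$. Distribute the neurons $j\ne i$ with $\sigma H_{ij}>0$ among groups $G_1,\dots,G_M$, always adding to a group of smallest mass $\mu_g=\sum_{j\in G_g}|H_{ij}|$. The final masses differ by at most $h_{\max}$. Hence $M\mu_g\ge S$ for all $g$.

*Labels.* Take $k$ nonconstant columns of the Sylvester-Hadamard matrix of order $M$. Their rows $\chi_g\in\{\pm1\}^k$ satisfy $\sum_g\chi_g=0$ and $\sum_g\chi_g\chi_g^{\mathsf T}=MI$.

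*Potentials.* The set $\{\phi'>8/9\}$ is bounded and nonempty, so $\phi''$ takes both signs on it. Choose $y_+,y_-$ in this set with $\phi''(y_+)>0>\phi''(y_-)$, and put
$$g_\pm(s)=\frac{\phi(y_\pm+s)-\phi(y_\pm)}{\phi'(y_\pm)} .$$
Then $g_\pm'(0)=1$, and $\frac12(g_+(s)-g_-(s))=C_2s^2+o(s^2)$ with $C_2>0$.

We call piecewise continuous controls $\alpha,\beta^+,\beta^-:[0,T]\to\mathbb R^k$ and $\gamma:[0,T]\to\mathbb R$ *admissible* if

$$\|\alpha\|_1\le\tfrac12,\qquad\|\beta^\pm\|_1\le1,\qquad0\le\gamma\le S/18. \tag{5}$$

They define a schedule as follows. Neuron $i$ sits at $y_+,y_-,-\infty$ with probabilities $\frac18,\frac18,\frac34$. In these three cases, each group $G_g$ independently sits at $+\infty$ with probability $p_g^+,p_g^-,p_g^0$ respectively, and otherwise at $-\infty$. All other neurons sit at $-\infty$. The probabilities are determined by

$$p_g^\pm=\frac{8\gamma\,(1+\sigma\chi_g^{\mathsf T}\beta^\pm)}{M\mu_g\,\phi'(y_\pm)},\qquad
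\frac{p_g^++p_g^-}8+\frac{3p_g^0}4=\frac{1+\chi_g^{\mathsf T}\alpha}2. \tag{6}$$

By (5), $0\le p_g^\pm\le18\gamma/S\le1$. The last expression in (6) lies in $[\frac14,\frac34]$, so $0\le p_g^0\le1$ as well.

Finally, set
$$Z_g=\sum_{j\in G_g}Z_{ij},\qquad z=\frac12\sum_g\chi_gZ_g\in\mathbb R^k,\qquad z_0=\frac12\sum_gZ_g+\mathbb E[r_i]\,Z_{ii}.$$
The law of $y_i$ is fixed, so $\Theta v=(\xi_i,z_0,z)$ is a fixed surjective linear map.

**Lemma 7 (Reformulation).** *Let $\beta^\pm=\beta\pm b$. Along the linearized averaged system,*

$$\dot\xi_i=-\tilde a\xi_i+z_0+\alpha^{\mathsf T}z,\qquad
\dot z_0=-cz_0+(\sigma\gamma+\tilde\gamma)\xi_i,\qquad
\dot z=-cz+\gamma\beta\,\xi_i. \tag{7}$$

*The constants $\tilde a,\tilde\gamma$ do not depend on the controls. They satisfy $|\tilde a-a|\le|H_{ii}|/(16c)$ and $|\tilde\gamma|\le|H_{ii}|/8$, and if $H_{ii}\le0$ then $\tilde a\ge a$ and $\tilde\gamma\le0$. Moreover:*

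*(i) the multipliers of the averaged system are those of (7), together with copies of $e^{-aT}$ and $e^{-cT}$;*

*(ii) the quadratic terms in $\Theta\dot v$ involve only $\xi_i$ and $Z_{ii}$, and they depend on $b$ only through the term $C_2\gamma b\,\xi_i^2$ in $\dot z$.*

*Proof.* Only $\Delta_i$ can be nonzero. From (3) and (6),
$$\dot Z_g=-cZ_g+\frac{\sigma\gamma}M\sum_\pm(1+\sigma\chi_g^{\mathsf T}\beta^\pm)\,g_\pm(\xi_i).$$
The identities for the labels then give
$$
\begin{aligned}
\dot\xi_i&=-a\xi_i+z_0+\alpha^{\mathsf T}z+(\hat W_{ii}+Z_{ii})\,\mathbb E\Delta_i,\\
\dot z_0&=-cz_0+\tfrac12\sigma\gamma\,(g_++g_-)+H_{ii}\,\mathbb E[r_i]\,\mathbb E[2r_i\Delta_i+\Delta_i^2],\\
\dot z&=-cz+\tfrac12\gamma\,(\beta^+g_++\beta^-g_-),\\
\dot Z_{ii}&=-cZ_{ii}+H_{ii}\,\mathbb E[2r_i\Delta_i+\Delta_i^2],
\end{aligned}
$$
where $\hat W_{ii}=H_{ii}\mathbb E[r_i^2]/c$. This proves (ii), and it proves (7) with
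$$\tilde a=a-H_{ii}\,\mathbb E[r_i^2]\,\mathbb E[\phi'(y_i)]/c,\qquad\tilde\gamma=2H_{ii}\,\mathbb E[r_i]\,\mathbb E[r_i\phi'(y_i)].$$
Each of these four expectations lies in $[0,\frac14]$, which gives the bounds.

By (7), $\ker\Theta$ is invariant under the linearized system. On it, the equations reduce to $\dot Z=-cZ$ and $\dot\xi=-a\xi+Z\,\mathbb Er$. This proves (i). ∎

### B. Amplifying Synaptic Perturbations

Let $X$ be a continuous, piecewise $C^1$, $\tau$-periodic function with $X(\tau-t)=-X(t)$ and $X>0$ on $(0,\tau/2)$. Given $\gamma_0>0$ and $\beta_0\in[0,1]$, put $\kappa=\sigma\gamma_0+\tilde\gamma$ and

$$
\begin{gathered}
Y(t)=\kappa\int_0^tX,\qquad\hat\beta=\beta_0\operatorname{sign}X,\qquad\gamma=\frac{\gamma_0}{1-\sigma\hat\beta Y},\\
\rho=\gamma\hat\beta X,\qquad\hat\alpha=\dot X+(\tilde a-c+\rho)X-Y .
\end{gathered}\tag{8}
$$

We require $|Y|<1$, so that $\rho\ge0$. Both $X$ and $Y$ vanish at multiples of $\tau$. Let $T=k\tau$, and call $[(l-1)\tau,l\tau]$ the $l$-th *phase*. On that phase set $\alpha=\hat\alpha e_l$ and $\beta=\hat\beta e_l$. Let $E_0=\{\xi_i=z_0=0\}\cong\mathbb R^k$.

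**Lemma 8 (Amplification).** *For these controls, system (7) has the following properties.*

*(i) Each phase maps $E_0$ to itself by a positive diagonal matrix. On phase $l$, the solution that starts at $\zeta\in E_0$ has $\xi_i(t)=\zeta_l\psi_l(t)$, where $\psi_l$ is $X$ times a positive continuous function. The period map acts on $E_0$ as multiplication by $\exp(\int_0^\tau\rho-kc\tau)$, and*
$$\int_0^\tau\rho\ \ge\ \beta_0\gamma_0\int_0^\tau|X| .$$

*(ii) If $\sigma=-1$ and $H_{ii}\le0$, the other two multipliers have modulus below one.*

*(iii) Under $(\mathrm C_k)$, one can choose $\tau,X,\gamma_0$ so that $\gamma_0\int_0^\tau|X|>kc\tau$, $|Y|<1$, and the controls with $\beta^\pm=\beta$ are admissible for every $\beta_0\in[0,1]$.*

*Proof.* On phase $l$, the components of $z$ other than $z_l$ decouple and decay at rate $c$. Put $\tilde\xi=\xi_i-Xz_l$ and $\tilde z_0=z_0-Yz_l$. The definition of $\gamma$ gives $\sigma\gamma+\tilde\gamma-\gamma\hat\beta Y=\kappa$. Using this and the definition of $\hat\alpha$, system (7) becomes

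$$\dot{\tilde\xi}=-(\tilde a+\rho)\tilde\xi+\tilde z_0,\qquad
\dot{\tilde z}_0=\kappa\tilde\xi-c\tilde z_0,\qquad
\dot z_l=(\rho-c)z_l+\gamma\hat\beta\,\tilde\xi. \tag{9}$$

At both ends of the phase, $(\tilde\xi,\tilde z_0)=(\xi_i,z_0)$.

(i) A solution that enters the phase in $E_0$ keeps $\tilde\xi=\tilde z_0=0$. Hence $\xi_i=Xz_l$ and $\dot z_l=(\rho-c)z_l$, which gives all claims except the inequality. Since $Y(\tau-t)=Y(t)$, pairing $t$ with $\tau-t$ yields
$$\int_0^\tau\rho=\int_0^{\tau/2}\frac{2\beta_0\gamma_0X}{1-\beta_0^2Y^2}\ \ge\ \beta_0\gamma_0\int_0^\tau|X| .$$

(ii) Here $\kappa<0$ and $\tilde a+\rho\ge a$. By (9),
$$\frac{d}{dt}\big(|\kappa|\tilde\xi^2+\tilde z_0^2\big)\le-2\min\{a,c\}\big(|\kappa|\tilde\xi^2+\tilde z_0^2\big).$$
So the period map is a strict contraction on the quotient by $E_0$.

(iii) Take
$$\omega=16kc,\qquad\tau=\frac{2\pi}\omega,\qquad\gamma_0=\frac S{24},\qquad X=X_0\sin\omega t,\qquad X_0=\frac{\omega}{10\gamma_0}=\frac{38.4\,kc}{S}.$$
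Then $\gamma_0\int_0^\tau|X|=2/5>\pi/8=kc\tau$.

Condition $(\mathrm C_k)$ gives $|H_{ii}|\le S/12$, so $|\kappa|\le5\gamma_0/4$. It follows that $|Y|\le2|\kappa|X_0/\omega\le\frac14$, that $\gamma\le4\gamma_0/3=S/18$, and that $\rho\le2\omega/15$. Finally,
$$|\hat\alpha|\le X_0\Big(\frac{17\omega}{15}+a+c+\frac{|H_{ii}|}{16c}\Big)+\frac14
\le\frac{38.4\,kc\,(a+20kc)+2.4\,k|H_{ii}|}{S}+\frac14\le\frac12 ,$$
where the last step uses $(\mathrm C_k)$. ∎

### C. Showing That Contractivity Requires Weak Plasticity

**Theorem 9 (Instability under periodic stimuli).** *Let $(\mathrm C_k)$ hold for some neuron $i$ and some sign $\sigma$. Then there is a periodic stimulus for which (2) has a periodic solution with at least $k$ multipliers of modulus greater than one.*

*Proof.* Use the controls of Lemma 8(iii) with $\beta_0=1$. By Lemmas 8(i) and 7(i), the averaged system has at least $k$ multipliers greater than one. By Lemma 6 and the continuity of eigenvalues, at least $k$ multipliers of (3) lie outside the unit circle when $q$ is large. ∎

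**Theorem 10 (Two-sided contractivity test).** *For every matrix $H$:*

*(i) if $3\|H\|_\infty\phi_{\max}^2<c_nc_s$, then (2) is contracting for every stimulus;*

*(ii) if (2) is contracting for every periodic stimulus, then*
$$\Big(\|H\|_\infty-2h_{\max}-25\max_i|H_{ii}|\Big)\phi_{\max}^2<320\,c_s(c_n+20c_s).$$

*Proof.* Part (i) is the argument of [1] with edge-dependent weights. Fix a small $\varepsilon>0$. After a uniform finite time, solutions from the box lie in the convex forward invariant set $|W_{ij}|\le(1+\varepsilon)|H_{ij}|/c$. On this set use the norm
$$\max\Big\{\|\xi\|_\infty,\ \max_{H_{ij}\ne0}\frac{c\,|Z_{ij}|}{(2+\varepsilon)|H_{ij}|}\Big\}.$$
The logarithmic norm of the Jacobian is at most
$$\max\big\{-a+(3+2\varepsilon)\|H\|_\infty/c,\ -c+2c/(2+\varepsilon)\big\},$$
which is negative for small $\varepsilon$. The initial time interval contributes only a constant factor.

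For (ii), recall that the box is convex, has nonempty interior, and contains every periodic solution. Differentiating the estimate of Definition 5 along directions pointing into the box shows that all multipliers have modulus below one. By Theorem 9, $(\mathrm C_1)$ fails for every pair $(i,\sigma)$. Choose a row $i$ attaining $\|H\|_\infty$, and a sign with $\sum_{j\ne i}\max\{\sigma H_{ij},0\}\ge(\|H\|_\infty-|H_{ii}|)/2$. The failure of $(\mathrm C_1)$ for this pair gives the claim. ∎

Suppose that $c_s\le c_n$ and that no few synapses dominate, in the following sense: either $\|H\|_\infty\ge41h_{\max}$, or $H$ has zero diagonal and $\|H\|_\infty\ge3h_{\max}$. The bracket in (ii) is then at least $\|H\|_\infty/3$, so

$$\frac{\|H\|_\infty\phi_{\max}^2}{c_nc_s}<\frac13\ \Longrightarrow\ \text{contractivity for all stimuli}\ \Longrightarrow\ \frac{\|H\|_\infty\phi_{\max}^2}{c_nc_s}<20160 .$$

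If all nonzero coefficients have the same magnitude, then $\|H\|_\infty=d_{\max}h_{\max}$, and this is a converse to (1) itself. The constant is not optimized. Section IV-E gives a much smaller one for slow synapses.

### D. Universal Dynamics

We now describe what anti-Hebbian synapses can do beyond the threshold.

**Theorem 11 (Universality).** *Let $k\ge2$, and let $(\mathrm C_k)$ hold with $\sigma=-1$ at a neuron with $H_{ii}\le0$. Then there are a $T$-periodic stimulus $u^*$, an origin in the state space, and a splitting $\mathbb R^N=E\oplus F$ with $\dim E=k$, with the following property.*

*For every smooth orientation-preserving embedding $\Psi:B_E\to E$ and every $\varepsilon>0$, there are $\ell\in\mathbb N$, $\delta>0$ and an $\ell T$-periodic stimulus $u$ such that $\sup_t\|u(t)-u^*(t)\|<\varepsilon$ and the period map of (2) $\varepsilon$-realizes $\Psi$ at scale $\delta$.*

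*Proof.* We construct $u^*$ so that Proposition 4 applies.

*Step 1: a critical averaged system.* Take the controls of Lemma 8(iii). The integral $\int_0^\tau\rho$ is continuous in $\beta_0$, vanishes at $\beta_0=0$, and exceeds $kc\tau$ at $\beta_0=1$. Fix $\beta_0\in(0,1)$ for which it equals $kc\tau$. By Lemma 8, the period map of (7) is then $k$-critical, with fixed space $E_0$. Let $\Pi_0$ be its projection and $U_0(t,s)$ the transition matrix of (7).

Since $\beta_0<1$, the controls $\beta^\pm=\beta+d\pm b$ are admissible for all small piecewise continuous $b$ and $d$. Take $d=0$ for now. The choice of $b$ does not affect (7).

Let $L$ be the linearized period map of the full averaged system. By Lemma 7(i), its eigenvalue $1$ has algebraic multiplicity $k$, and its other eigenvalues lie in the open unit disc. The map $\Theta$ is injective on the generalized eigenspace $E$ of the eigenvalue $1$, and it intertwines $L|_E$ with the identity on $E_0$. Hence the averaged period map is $k$-critical. We identify $E$ with $E_0$ through $\Theta$, and note that $\Theta\Pi=\Pi_0\Theta$.

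*Step 2: a saturating drift.* The $k\times k$ matrix $K(t)=\Pi_0U_0(T,t)|_{E_0}$ is continuous in $t$. By Lemma 8(i), it is invertible at $t=l\tau$. Choose a nontrivial closed interval $I_l$ inside phase $l$, close to its end, on which $K$ is invertible and $\psi_l\ne0$.

Along the linearized solution that starts at $\zeta\in E$, we have $\xi_i=\zeta_l\psi_l$ on phase $l$. The component $Z_{ii}$ is the unique periodic solution of a scalar equation driven by $\xi_i$. Neither depends on $b$. By (4) and Lemma 7(ii), the drift is
$$Q(\zeta)=Q_0(\zeta)+C_2\sum_l\zeta_l^2\int_{(l-1)\tau}^{l\tau}\gamma\,\psi_l^2\,Kb\,dt,$$
with $Q_0$ independent of $b$. Let $b=K^{-1}w_l/(C_2\gamma\psi_l^2|I_l|)$ on $I_l$, and $b=0$ elsewhere. Then $Q=Q_0+\sum_l\zeta_l^2w_l$. By Lemma 3, we can fix the $w_l$ so that $Q$ is saturating and $\sup_t\|b\|_1<1-\beta_0$.

*Step 3: a critical solution of the original model.* For a small $k\times k$ matrix $\lambda$, let $d=K^{-1}\lambda e_l/(\gamma\psi_l|I_l|)$ on $I_l$, and $d=0$ elsewhere. The linearized averaged period map $L(\lambda)$ is smooth in $\lambda$. Write it in blocks with respect to the splitting $E\oplus F$ of $L(0)$. By variation of constants in (7),
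$$L_{EE}(\lambda)\zeta=\zeta+\sum_l\zeta_l\int_{I_l}\gamma\,\psi_l\,Kd\,dt+O(\|\lambda\|^2)\|\zeta\|=\zeta+\lambda\zeta+O(\|\lambda\|^2)\|\zeta\| .$$
The off-diagonal blocks are $O(\|\lambda\|)$. Therefore the Schur complement
$$\Sigma(\lambda)=L_{EE}-I+L_{EF}(I-L_{FF})^{-1}L_{FE}$$
equals $\lambda+O(\|\lambda\|^2)$.

Apply Lemma 6 to this family of schedules. Let $L_q(\lambda)$ be the linearized period maps of (3), and $\Sigma_q(\lambda)$ their Schur complements for the same splitting. For each sufficiently small closed ball around $0$ and all large $q$, the continuous map $\lambda\mapsto\lambda-\Sigma_q(\lambda)$ sends the ball into itself. By Brouwer's theorem, there are $\lambda_q\to0$ with $\Sigma_q(\lambda_q)=0$.

Consequently, $L_q(\lambda_q)$ fixes all vectors $(\zeta,(I-L_{FF})^{-1}L_{FE}\zeta)$, which form a $k$-dimensional space. Since $L_q(\lambda_q)\to L(0)$, its other $N-k$ eigenvalues lie in the open unit disc for large $q$. The period maps of (3) are thus $k$-critical.

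Their spectral projections converge to $\Pi$, and their second derivatives converge by Lemma 6. If we identify their fixed spaces with $E$ through $\Pi$, their drifts converge to $Q$. By Lemma 3, these drifts are saturating for large $q$. Fix such a $q$, let $u^*$ be the corresponding stimulus, and put the origin at $(\bar x(0),\bar W(0))$. From now on, $E,F,\Pi,L$ refer to this periodic solution of (2).

*Step 4: small additive stimuli.* Let $U(t,s)$ be the transition matrix of the linearization along this solution. A smooth function $\tilde u$ with compact support in $(0,T)$, added to $u^*$, has the projected first-order effect
$$\Pi\int_0^TU(T,t)\,(\tilde u(t),0)\,dt\in E .$$
We claim that these vectors span $E$. Otherwise, some nonzero linear form $\varphi$ on $E$ annihilates them. The adjoint solution $p(t)=\varphi\,\Pi\,U(T,t)$ then has zero neural component. Its synaptic component therefore satisfies $\dot p_W=cp_W$. But $p(0)=\varphi\Pi L=\varphi\Pi=p(T)$, so $p=0$, a contradiction.

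Choose $\tilde u_1,\dots,\tilde u_k$ whose effects are $e_1,\dots,e_k$. Let $P_\nu$ be the time-$T$ map for the stimulus $u^*+\sum_l\nu^{(l)}\tilde u_l$. This family satisfies the hypotheses of Proposition 4. Concatenating the stimuli for $\nu_1,\dots,\nu_\ell$ and extending periodically gives the required $u$. ∎

**Corollary 12 (Multistability and chaos).** *Let $\sigma=-1$ and $H_{ii}\le0$.*

*(i) If $(\mathrm C_2)$ holds, then for all $J,p\in\mathbb N$ there is a periodic stimulus whose period map has at least $J$ asymptotically stable orbits of least period $p$. The amplitude of the stimulus is bounded independently of $J$ and $p$.*

*(ii) If $(\mathrm C_4)$ holds, there is a periodic stimulus for which all solutions from a nonempty open set have a positive Lyapunov exponent.*

*Proof.* For (i), choose an orientation-preserving diffeomorphism $\Psi$ of the plane with $J$ orbits of least period $p$ in the open unit disc, and with $\|D\Psi\|\le\frac12$ at their points. For small $\varepsilon$, these orbits persist by the contraction mapping theorem.

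For (ii), let $\Gamma$ be a smooth map of the plane that acts in polar coordinates as $(\varrho,\vartheta)\mapsto(\frac12,2\vartheta)$ for $\frac14\le\varrho\le\frac34$. The map
$$\Psi(\zeta',\zeta'')=(\Gamma(\zeta')+\varepsilon\zeta'',\,-\varepsilon\zeta')$$
is a diffeomorphism of $\mathbb R^4$ with Jacobian determinant $\varepsilon^4$. Realize it by Theorem 11, and consider the set
$$\mathcal A=\{\tfrac14\le\|\zeta'\|\le\tfrac34,\ \|\zeta''\|\le\tfrac12,\ \|\eta\|\le1\}.$$
On $\mathcal A$, the rescaled period map is $O(\varepsilon)$-close in $C^1$ to the map that doubles $\vartheta$ and makes all other coordinates constant. For small $\varepsilon$, it therefore sends $\mathcal A$ into itself. It also preserves the cone of tangent vectors whose $\vartheta$-component dominates the others, and it multiplies that component by at least $3/2$. ∎

*Remark 2.* The sign assumption in Theorem 11 cannot be dropped. If $H\ge0$, the Jacobian along a periodic solution is Metzler. The linearized period map is then nonnegative, so its spectral radius is a multiplier. This excludes a close realization of $\Psi(\zeta)=-\zeta$ in the plane.

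*Remark 3.* Along every solution that is bounded for all real times, $W_{ij}H_{ij}\ge0$. If each column of $H$ has a single sign, the attractors found above therefore obey Dale's principle.

### E. Sharpness of the Threshold

For each neuron $i$, let $C_i=8$ if row $i$ of $H$ has no positive entry, and $C_i=1$ otherwise. Let $k_i$ be the least integer $k\ge1$ such that

$$\phi_{\max}^2\sum_j|H_{ij}|<C_i\,k\,c_s\big(c_n+(k-1)c_s\big). \tag{10}$$

**Theorem 13 (Upper bound for feedforward networks).** *Assume that the graph of $H$ has no directed cycle and no self-connection. Then, for every periodic stimulus, every periodic solution has at most $\sum_i(k_i-1)$ multipliers of modulus at least one.*

*Proof.* Group each $\xi_i$ with row $i$ of $Z$. The linearization is block triangular, with diagonal blocks
$$\dot\xi_i=-a\xi_i+\sum_jr_jZ_{ij},\qquad\dot Z_{ij}=-cZ_{ij}+H_{ij}r_j\phi'(x_i)\,\xi_i .$$
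In the coordinates $\theta\xi_i$ and $Z_{ij}/\sqrt{|H_{ij}|}$, the symmetric part of the block is
$$-cI+\begin{bmatrix}c-a&w^{\mathsf T}\\ w&0\end{bmatrix},\qquad
w_j=\frac{\sqrt{|H_{ij}|}\,r_j}2\Big(\theta+\frac{\operatorname{sign}(H_{ij})\,\phi'(x_i)}\theta\Big).$$
Take $\theta=1$ if $C_i=1$, and $\theta=1/\sqrt2$ if $C_i=8$. In both cases $\|w\|_2^2\le\sum_j|H_{ij}|/C_i$.

The bracketed matrix has at most one positive eigenvalue, which solves $s(s+a-c)=\|w\|_2^2$. By (10), this eigenvalue is uniformly below $k_ic$. If the block has dimension at least $k_i$, the $k_i$ largest eigenvalues of its symmetric part therefore have a uniformly negative sum. This sum bounds the growth rate of $k_i$-dimensional volumes [23]. So the block has at most $k_i-1$ multipliers of modulus at least one. For smaller blocks this is trivial. ∎

Consider a *star*: one neuron that receives $d$ synapses of magnitude $h$ from distinct other neurons, with no further connections. If
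$$dh\phi_{\max}^2<kc_s(c_n+(k-1)c_s),$$
then the conclusion of Theorem 9 fails for this $k$. So does that of Theorem 11, as the choice $\Psi(\zeta)=2\zeta$ shows. On the other hand, if the synapses have a common sign and $d\ge4k$, then $S\ge dh\phi_{\max}^2/2$. The two thresholds thus differ by an absolute factor whenever $c_s\le c_n$ or $k\ge2$.

For slow anti-Hebbian synapses the factor is small. The next constant should be compared with the constant $8$ in (10).

**Proposition 14 (Slow synapses).** *For every $k$ and every $C>32$ there is $\varepsilon_0>0$ with the following property. If $c_s\le\varepsilon_0c_n$ and $H_{ii}=0$, then Theorems 9 and 11 hold with $(\mathrm C_k)$ replaced by $S_{i,k}^\sigma\ge C\,k\,c_sc_n$.*

*Proof.* It suffices to reprove Lemma 8(iii). The construction uses $S$ only as a lower bound for $M\mu_g$, so we may take $S=Ckac$. Fix $\varepsilon\in(0,\frac12)$ with $(1-2\varepsilon)^3C>32$. Choose $y_\pm$ in $\{\phi'>1-\varepsilon\}$. By (6), the bound on $\gamma$ in (5) can then be replaced by $(1-\varepsilon)S/16$.

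Take $\gamma_0=(1-2\varepsilon)S/16$ and $\tau=(ac)^{-1/2}$. Let $X$ be a trapezoidal wave of height $(1-\varepsilon)/(2a)$, whose ramps have equal absolute slope and total length $\varepsilon\tau$. As $c/a\to0$,
$$Y=O(\sqrt{c/a}),\qquad\dot X=O(\sqrt{c/a}),\qquad\rho X=O(c/a).$$
Hence $\gamma=\gamma_0(1+o(1))$ and $|\hat\alpha|\le(1-\varepsilon)/2+o(1)$, so the controls are admissible for small $c/a$. Finally,
$$\gamma_0\int_0^\tau|X|\ge(1-2\varepsilon)^3\,\frac{C}{32}\,kc\tau>kc\tau .$$
This completes the proof. ∎

## V. Examples

The following numbers come from the inequalities above, and no simulation is involved. Take $\phi(x)=1/(1+e^{-4x})$, $c_n=1$ and $c_s=10^{-3}$.

First consider the all-to-all anti-Hebbian rule $H=-h\mathbf 1\mathbf 1^{\mathsf T}$ studied in [6], with $h=10^{-2}$. Along any solution that is bounded for all real times,
$$W(t)=-h\int_{-\infty}^te^{-c_s(t-s)}\Phi(x(s))\Phi(x(s))^{\mathsf T}ds$$
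is symmetric and negative semidefinite. Freezing the weights at any instant therefore gives a contracting network [4]. However, $(\mathrm C_k)$ reads
$$n-14k\ge16k(1+0.02k).$$
So the coupled system fails to contract for some periodic stimulus when $n\ge31$. It can have any number of stable periodic responses when $n\ge62$, and it can be chaotic on an open set when $n\ge126$. Stability of the frozen networks does not ensure stability of the learning network, even when synapses decay a thousand times more slowly than neurons.

Next consider an anti-Hebbian star with $d$ synapses of magnitude $h=10^{-3}$. At an equilibrium for a constant stimulus, the eigenvalues are $-c_n$, $-c_s$, and the roots of
$$(s+c_n)(s+c_s)+h\phi'(x_i)\sum_{j\ne i}\phi(x_j)^2=0 .$$
Every equilibrium is thus stable, whatever $d$ is. By Theorem 13, every periodic solution is also stable when $d\le7$. By Theorem 9, some periodic solution is unstable when $d\ge165$. For $d=1000$, Theorem 11 applies with $k=5$.

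## VI. Conclusion and Future Work

We determined, up to an absolute constant, when a sigmoidal Hopfield-Hebbian network contracts for all bounded stimuli, provided that $c_s\le c_n$ and no few synapses dominate. The answer depends only on the largest absolute row sum of the plasticity matrix. Above thresholds of order $kc_s(c_n+kc_s)$, the anti-Hebbian synapses of a single neuron without a Hebbian self-connection support universal dynamics in dimension $k\ge2$.

A contraction theory for strongly plastic networks of this kind must therefore restrict the stimuli. Ours act on all neurons, and we give no explicit bound on their amplitude or speed. The realized dynamics live on a small spatial scale, and the periods are long. It would be useful to find the threshold under a prescribed bound on the amplitude or bandwidth of the stimulus.

Two further questions remain open. One is the exact constant, between $8$ and $32$, for a slow anti-Hebbian neuron with many equal synapses. The other is the extension to the firing-rate and Oja models of [1], which our proofs do not cover.

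## Appendix

### A. Proof of Lemma 3

Each of (S1) and (S2) holds exactly when some determinant of iterated brackets is nonzero. These determinants are polynomials in the coefficients of $Q$, which proves openness. It also shows that, if $Q_1$ is saturating, then so is $Q_1+tQ_0$ for all but finitely many $t$. Nonzero multiples of saturating fields are saturating, so the same holds for $Q_0+Q_1/t$. It remains to find one saturating field of the form $Q_1=\sum_l\zeta_l^2w_l$.

Take $w_l=e_l+\mathbf 1$. The matrices $A_{lp}=w_le_p^{\mathsf T}$ form a basis of the $k\times k$ matrices, and $DQ_1(e_l)=2A_{ll}$. For $l\ne p$,
$$[A_{ll},A_{pp}]=A_{lp}-A_{pl},\qquad[A_{ll},A_{lp}-A_{pl}]=2(A_{lp}+A_{pl}-A_{ll}),$$
where the brackets are matrix commutators. This proves (S1).

Bracketing with the linear field $\operatorname{diag}(s)\zeta$ multiplies $\zeta_l^2e_p$ by $2s_l-s_p$. For generic $s$, these $k^2$ numbers are distinct. Every $\zeta_l^2e_p$ occurs in $Q_1$, so each of them belongs to any space as in (S2). The identity
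$$[\zeta_qe_l,\zeta_l^2e_p]=2\zeta_q\zeta_le_p-\delta_{qp}\zeta_l^2e_l$$
then gives the remaining monomials. ∎

### B. An Euler Scheme with Contracting Directions

**Lemma 15.** *Let $\Lambda:F\to F$ have spectral radius below one, and let $R$ be a smooth vector field on $E\times F$. Suppose that, in $C^1$ on compact sets,*
$$P^\delta(\zeta,\eta)=(\zeta,\Lambda\eta)+\delta R(\zeta,\eta)+o(\delta).$$
*Put $V(\zeta)=\Pi R(\zeta,0)$. For $t>0$, the $\lfloor t/\delta\rfloor$-th iterate of $P^\delta$ converges to $(e^{tV}(\zeta),0)$ as $\delta\to0$, in $C^1$ on compact subsets of $\operatorname{dom}(e^{tV})\times F$. The case $F=\{0\}$ is allowed.*

*Proof.* Choose a norm with $\|\Lambda\|<1$. Given a compact set of initial points, take a compact neighborhood of their flow segments in $E$, times a large ball in $F$. While the iterates remain in this product,
$$\|\eta_j\|\le\|\Lambda\|^j\|\eta_0\|+O(\delta),\qquad\zeta_{j+1}=\zeta_j+\delta V(\zeta_j)+O(\delta\|\eta_j\|)+o(\delta).$$
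Over $j\le t/\delta$, the error terms sum to $o(1)$. The discrete Grönwall inequality gives $\zeta_j-e^{j\delta V}(\zeta_0)\to0$ uniformly. Hence the iterates do remain in the product, and they converge uniformly.

The tangent map of $P^\delta$ has the same form, with $\Lambda$ replaced by $\Lambda\oplus\Lambda$, with $R$ and $V$ replaced by their tangent lifts, and with a remainder that is $o(\delta)$ uniformly on compact sets. The same argument applied to it gives the convergence of derivatives. ∎

### C. Proof of Proposition 4

Call a $C^1$ map $\Psi$, defined on an open subset of $E$, *realizable* if the following holds for every $\varepsilon>0$ and every compact subset of $\operatorname{dom}\Psi\times F$. For all sufficiently small $\delta$, some composition of maps $P_\nu$ with $\|\nu\|<\varepsilon$, rescaled by $\delta$, is within $\varepsilon$ of $(\Psi(\zeta),0)$ in $C^1$ on that set. Since a common $\delta$ can be used, realizable maps are closed under composition. They are also closed under $C^1$ limits on compact sets.

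Let $\mathfrak c$ be the set of smooth fields $V$ on $E$ such that $e^{tV}$ is realizable for all $t>0$, and let $\mathfrak g=\mathfrak c\cap(-\mathfrak c)$. The set $\mathfrak c$ is closed under positive multiples and under $C^1$ limits on compact sets. Apply Lemma 15 with $F=\{0\}$ to
$$e^{\delta V_1}e^{\delta V_2}=\mathrm{id}+\delta(V_1+V_2)+o(\delta),$$
$$e^{-\sqrt\delta V_2}e^{-\sqrt\delta V_1}e^{\sqrt\delta V_2}e^{\sqrt\delta V_1}=\mathrm{id}+\delta[V_1,V_2]+o(\delta).$$
This shows that $\mathfrak c$ is closed under sums and that $\mathfrak g$ is closed under brackets. Moreover, $\mathfrak c$ is stable under conjugation by any diffeomorphism that is realizable together with its inverse.

*Constant fields.* For $b\in\mathbb R^k$, Taylor's formula gives, in $C^1$ on compact sets,
$$\delta^{-1}P_{\delta^2b}(\delta v)=Lv+\delta\Big(\tfrac12D^2P_0(0)[v,v]+\partial_\nu P_\nu(0)|_{\nu=0}\,b\Big)+o(\delta).$$
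By Lemma 15, $Q+b\in\mathfrak c$ for all $b$. Hence $sQ+b\in\mathfrak c$ for all $s>0$. Letting $s\to0$ shows that all constant fields lie in $\mathfrak g$. In particular, translations are realizable.

*Linear fields.* By translating and adding a constant, we find that
$$s\big(Q(\zeta+b/s)-Q(b/s)\big)=sQ(\zeta)+DQ(b)\zeta$$
lies in $\mathfrak c$. Letting $s\to0$, with $b$ and with $-b$, gives $DQ(b)\zeta\in\mathfrak g$. By (S1), all linear fields lie in $\mathfrak g$.

*Quadratic fields.* The conjugates $Q_R(\zeta)=R^{-1}Q(R\zeta)$, $R\in SO(k)$, now lie in $\mathfrak c$. Their Haar mean $\bar Q$ is even and commutes with rotations. For $k=2$, the rotation $-I$ gives $\bar Q=0$. For $k\ge3$, the rotations fixing $\zeta$ force $\bar Q(\zeta)$ to be parallel to $\zeta$, and a rotation taking $\zeta$ to $-\zeta$ again gives $\bar Q=0$.

Let $\mathcal V$ be the span of the $Q_R$. If the closed convex cone $\mathfrak c\cap\mathcal V$ were not all of $\mathcal V$, some nonzero linear form on $\mathcal V$ would be nonnegative on it. Its values at the $Q_R$ would be nonnegative and continuous in $R$, with mean zero. They would all vanish, a contradiction. Thus $Q\in\mathfrak g$, and by (S2) all quadratic fields lie in $\mathfrak g$.

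*All smooth fields.* For $p\ge2$, and in any basis,
$$p\,\zeta_1^{p+1}e_2=[\zeta_1^2e_1,\ \zeta_1^pe_2],\qquad
\zeta_1^{p+1}e_1=\big[\zeta_1^pe_2,\ \zeta_1\zeta_2e_1+\tfrac p2\zeta_2^2e_2\big].$$
Powers of linear forms span the homogeneous polynomials. By induction on $p$, all polynomial fields lie in $\mathfrak g$. By density, so do all smooth fields.

*Embeddings.* The embeddings $\zeta\mapsto(\Psi(s\zeta)-\Psi(0))/s+s\Psi(0)$ connect $D\Psi(0)$, at $s=0$, to $\Psi$, at $s=1$. Since $\det D\Psi(0)>0$, the map $\Psi$ is smoothly isotopic to the inclusion of $B_E$. By the isotopy extension theorem [25, Ch. 8], it is the restriction of the time-one map of a smooth, compactly supported, time-dependent field. Freezing this field on short time intervals approximates that map in $C^1$ by compositions of flows, each of which is realizable. Hence the time-one map is realizable, which proves the proposition. ∎

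## References

[1] V. Centorrino, F. Bullo, G. Russo. Modeling and contractivity of neural-synaptic networks with Hebbian learning. *Automatica*, 2024. arXiv:2204.05382.

[2] W. Lohmiller, J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica* 34, 1998.

[3] G. Russo, M. di Bernardo, E. D. Sontag. Global entrainment of transcriptional systems to periodic inputs. *PLoS Comput. Biol.* 6, 2010.

[4] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, F. Bullo. Euclidean contractivity of neural networks with symmetric weights. *IEEE Control Syst. Lett.* 7, 2023.

[5] L. Kozachkov, M. Lundqvist, J.-J. Slotine, E. K. Miller. Achieving stable dynamics in neural circuits. *PLoS Comput. Biol.* 16, 2020.

[6] L. Kozachkov, J.-J. Slotine. Matrix measure flows: a novel approach to stable plasticity in neural networks. arXiv:2212.12639.

[7] A. Davydov, A. V. Proskurnikov, F. Bullo. Non-Euclidean contraction analysis of continuous-time neural networks. arXiv:2110.08298.

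[8] A. Gokhale, A. V. Proskurnikov, Y. Kawano, F. Bullo. Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119.

[9] D. W. Dong, J. J. Hopfield. Dynamic properties of neural networks with adapting synapses. *Network* 3, 1992.

[10] V. Centorrino, F. Bullo, G. Russo. Similarity matching networks: Hebbian learning and convergence over multiple time scales. arXiv:2506.06134.

[11] D. Lipshutz, R. J. Lipshutz. Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.

[12] L. Gong, X. Chen, S. Ching. Strong anti-Hebbian plasticity alters the convexity of network attractor landscapes. arXiv:2312.14896.

[13] D. G. Clark, L. F. Abbott. Theory of coupled neuronal-synaptic dynamics. *Phys. Rev. X* 14, 2024.

[14] E. V. Nikolaev, S. J. Rahi, E. D. Sontag. Subharmonics and chaos in simple periodically forced biomolecular models. *Biophys. J.* 114, 2018.

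[15] B. D. Riedle, P. V. Kokotović. A stability-instability boundary for disturbance-free slow adaptation with unmodeled dynamics. *IEEE Trans. Automat. Control* 30, 1985.

[16] C. Bonatti, L. J. Díaz. On maximal transitive sets of generic diffeomorphisms. *Publ. Math. IHÉS* 96, 2003.

[17] D. Turaev. Maps close to identity and universal maps in the Newhouse domain. *Comm. Math. Phys.* 335, 2015.

[18] J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[19] V. Jurdjevic, I. Kupka. Polynomial control systems. *Math. Ann.* 272, 1985.

[20] A. A. Agrachev, A. V. Sarychev. Navier-Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.* 7, 2005.

[21] C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2, 2020.

[22] K. Beauchard, E. Pozzoli. Small-time controllability of affine systems and quadratic Lie brackets. arXiv:2611.02293.

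[23] J. S. Muldowney. Compound matrices and ordinary differential equations. *Rocky Mountain J. Math.* 20, 1990.

[24] C. Wu, I. Kanevskiy, M. Margaliot. $k$-contraction: theory and applications. *Automatica* 136, 2022.

[25] M. W. Hirsch. *Differential Topology*. Springer, 1976.
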